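\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\Gm}{\bm{G}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\Um}{\bm{U}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\xh}{\hat{\bm{x}}}
\newcommand{\cocoa}{\textsc{CoCoA}}

\begin{document}

\title{Generalization Error of Distributed Linear Regression:
A Short Proof by Shuffling the Unknowns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large regression problem can be shared among several nodes by giving each
node a subset of the unknowns. The choice of subsets can strongly affect how
well the solution predicts new data. Hellkvist, \"Oz\c{c}elikkale and Ahl\'en
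quantified this effect with an exact formula for the generalization error of
\cocoa{} after one iteration under Gaussian regressors. We give a short,
self-contained proof of their theorem. Shuffling the unknowns at each node and
flipping their signs does not change the expected error. Averaging over these
operations reduces the theorem to an eigenvalue count and one Gaussian moment,
which we compute directly. The same argument covers every partitioning,
including those for which the error is infinite.
\end{abstract}

\section{Introduction}
Distributed solvers such as \cocoa{} \cite{smith} make it possible to train a
model whose parameters are spread over a network. A good fit to the training
data says little about the error of such a model on new data. Already for
centralized least squares, this error peaks when the number of fitted
parameters is near the number of observations \cite{breiman,belkin}.

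Hellkvist, \"Oz\c{c}elikkale and Ahl\'en showed that under \cocoa{} a single
node can cause such a peak. Their main theorem \cite[Thm.~1]{hoa} gives the
expected error of the first iterate for every partitioning of the unknowns.
They later treated noisy data and high-probability bounds \cite{hoa21}, as well
as sequences of tasks \cite{hoa23}. The proof in \cite{hoa} computes the first
two moments of a random block matrix. It draws on moments of Haar-distributed
matrices \cite{hiai} and on the mean of the pseudoinverse of a possibly
singular Wishart matrix \cite{cook}.

In this article, we prove the same theorem without computing the mean of any
random matrix. We replace the unknown vector by a randomly shuffled copy with
random signs. The error then becomes a weighted sum of squared Frobenius norms
of blocks, and the norms of the diagonal blocks are constants. The tools are
classical. Randomizing the parameter of an equivariant estimator is standard in
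decision theory, see Dicker \cite[Sec.~3.1]{dicker} for a regression version
with rotations, and random signs are used to turn quadratic forms into traces
by Hutchinson \cite{hutchinson}. Our contribution is the resulting proof, which
is given in full in Sections~\ref{sec:pf:lem} and~\ref{sec:pf:thm}.

\textbf{Notation:}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms,
and use semicolons to stack vectors. The Moore--Penrose pseudoinverse $\M^+$
satisfies $\M^+=(\M\T\M)^+\M\T$, $(\M\T)^+=(\M^+)\T$, and
$(\M\Um)^+=\Um\T\M^+$ for orthogonal $\Um$. The product $\M^+\M$ is an
orthogonal projection with the same rank as $\M$. A matrix or vector is
\emph{standard Gaussian} if its entries are i.i.d.\ $\mathcal{N}(0,1)$.
Expectations of nonnegative variables take values in $[0,\infty]$, and
$0\cdot\infty=0$, as in \cite{hoa}.

\section{Problem Statement}
The setting is that of \cite[Thm.~1]{hoa}. A fixed vector $\x\in\R^p$ is
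observed without noise through
\begin{equation}
  \y=\A\x,
\end{equation}
where $\A\in\R^{n\times p}$ is standard Gaussian. An estimate $\xh$ is tested
on an independent regressor $\bm{a}\sim\mathcal{N}(0,\I_p)$. The mean of
$(\bm{a}\T\x-\bm{a}\T\xh)^2$ over $\bm{a}$ equals $\|\x-\xh\|^2$. Averaging
also over $\A$ gives the expected generalization error
\begin{equation}
  \epsilon_G=\E\|\x-\xh\|^2 .
\end{equation}

\section{Distributed Solution Approach}
There are $K$ nodes. Write $\A=[\A_1,\dots,\A_K]$ and $\x=[\x_1;\dots;\x_K]$,
where node $k$ holds $\A_k\in\R^{n\times p_k}$ and estimates
$\x_k\in\R^{p_k}$, with $p_k\geq1$. Without regularization, the version of
\cocoa{} in \cite[Alg.~1]{hoa} starts from $\xh^0=\bm{0}$, $\bm{v}_k^0=\bm{0}$
and repeats
\begin{equation}\label{eq:alg}
\begin{aligned}
  \bar{\bm{v}}^t&=\tfrac1K\textstyle\sum_{k=1}^K\bm{v}_k^t,\\
  \Delta\x_k^t&=(K\A_k\T\A_k)^+\A_k\T(\y-\bar{\bm{v}}^t),\\
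  \xh_k^{t+1}&=\xh_k^t+\Delta\x_k^t,\\
  \bm{v}_k^{t+1}&=\bar{\bm{v}}^t+K\A_k\Delta\x_k^t .
\end{aligned}
\end{equation}
Since $\bar{\bm{v}}^0=\bm{0}$, the first iterate is
$\xh_k^1=\frac1K\A_k^+\y$. Hence $\x-\xh^1=\B\x$, where $\B=\B(\A)$ has the
blocks
\begin{equation}\label{eq:B}
  \B_{kk}=\I_{p_k}-\tfrac1K\A_k^+\A_k,\qquad
  \B_{ik}=-\tfrac1K\A_i^+\A_k
\end{equation}
for $i\neq k$.

\section{Partitioning and the Generalization Error}
We begin with the one fact about Gaussian matrices that the proof needs.

\begin{lemma}\label{lem:pinv}
Let $\Gm$ be standard Gaussian of size $m\times r$ or $r\times m$, where
$1\leq r\leq m$. Then $\Gm$ has rank $r$ almost surely, and
\begin{equation}\label{eq:pinv}
  \E\|\Gm^+\|_F^2=
  \begin{cases}
    \frac{r}{m-r-1} & \text{if } m\geq r+2,\\
    +\infty & \text{otherwise.}
  \end{cases}
\end{equation}
\end{lemma}

Proof: See Section~\ref{sec:pf:lem}. This is the classical mean trace of an
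inverse Wishart matrix; a recent derivation by block inversion is in
\cite[Sec.~3.2]{sellke}. We use the geometric form of that argument, known from
the negative second moment identity of Tao and Vu \cite[Lemma~A.4]{taovu},
together with the usual Laplace transform formula for a negative moment
\cite{cressie}. The main result is the following.

\begin{theorem}[{\cite[Thm.~1]{hoa}}]\label{thm:main}
Let $\A\in\R^{n\times p}$ be standard Gaussian and let $\y=\A\x$. For every
$\x$ and every partitioning, the first iterate of \eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
  \E\|\x-\xh^1\|^2=\sum_{k=1}^K\|\x_k\|^2\alpha_k,
\end{equation}
where, with $r_{\min,k}=\min\{p_k,n\}$ and $r_{\max,k}=\max\{p_k,n\}$,
\begin{align}
  \alpha_k&=\frac1{K^2}\Big(K^2+(1-2K)\frac{r_{\min,k}}{p_k}
            +\sum_{i\neq k}\gamma_i\Big),\label{eq:alpha}\\
  \gamma_k&=
  \begin{cases}
    \frac{r_{\min,k}}{r_{\max,k}-r_{\min,k}-1} & \text{if } |p_k-n|\geq2,\\
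    +\infty & \text{otherwise.}
  \end{cases}\label{eq:gamma}
\end{align}
\end{theorem}

Proof: See Section~\ref{sec:pf:thm}. The proof identifies $\alpha_k$ as the
mean squared length of a column of $\B$ belonging to node $k$. The part of that
column at node $k$ gives the first two terms of \eqref{eq:alpha}, and the part
at another node $i$ gives $\gamma_i/K^2$.

Gaussianity enters only through Lemma~\ref{lem:pinv}. Suppose instead that the
columns of $\A$ are independent, identically distributed within each node,
symmetric about the origin, and have identity covariance. The same proof then
gives \eqref{eq:main} and \eqref{eq:alpha}, with $r_{\min,k}$ replaced by
$\E[\operatorname{rank}\A_k]$ and $\gamma_k$ by $\E\|\A_k^+\|_F^2$.

We now compare with the two closest arguments. The proof in \cite{hoa} expands
the error in terms of $\E[\bm{Q}]$ and $\E[\bm{Q}\T\bm{Q}]$, where $\bm{Q}$ has
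the blocks $\A_i^+\A_k$. It needs the mean of a random projection
\cite[Lemma~3]{hoa}, and a case analysis of the products
$\A_k\T(\A_i\A_i\T)^+\A_j$ with separate Wishart means for tall and broad
blocks \cite[Lemma~4]{hoa}. None of these steps is needed here. Moreover,
$\E[\bm{Q}]$ need not exist when some $p_k=n$, and the symbol $+\infty$ is
understood in \cite{hoa} as indeterminate or infinite. We integrate only
nonnegative quantities over the pseudoinverses, so \eqref{eq:main} is an
equality in $[0,\infty]$.

A second route is to adapt the centralized calculation of Belkin, Hsu and Xu
\cite[Sec.~2.2]{belkin} to each node. One splits $\y$ into a local signal and a
noise term, finds the mean of a random projection by rotational symmetry, and
removes a cross term, since the factor $1/K$ destroys the orthogonality used in
\cite{belkin}. This is already shorter than the proof in \cite{hoa}. Our
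further saving is that one finite average replaces these three steps. Both
routes need \eqref{eq:pinv}, which \cite{belkin} takes from the inverse Wishart
law and, for tall matrices, from \cite{breiman}.

Our proof concerns the exact result of \cite{hoa}. The recursion for large $t$
in \cite[Lemma~2]{hoa} is an approximation under an additional independence
assumption, and we neither use nor claim it.

\section{Numerical Example}
A small case, computed by hand, illustrates the critical block sizes. Let
$n=1$, $K=2$, $p_1=1$, $p_2=3$, $\A=[a,\bm{c}\T]$ and $\x=[1;0;0;0]$. Then
$\xh_1^1=\frac12$ and $\xh_2^1=a\bm{c}/(2\|\bm{c}\|^2)$, so
\begin{equation}
  \epsilon_G=\tfrac14+\tfrac14\,\E[a^2]\,\E\|\bm{c}\|^{-2}=\tfrac12 .
\end{equation}
This agrees with Theorem~\ref{thm:main}, where $\gamma_2=1$ gives
$\alpha_1=\frac12$, and $\alpha_2=+\infty$ has weight zero. The block
$\A_1^+\A_2=\bm{c}\T/a$ has Cauchy entries. Thus the error can be finite even
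when $\E[\bm{Q}]$ is undefined.

\section{Conclusions}
We have derived the generalization error formula of Hellkvist,
\"Oz\c{c}elikkale and Ahl\'en from a finite symmetry, the eigenvalues of a
projection and one Gaussian moment. Underparameterized, overparameterized and
critical nodes are treated together. The form of the result comes from the
symmetry, while the peaks at $|p_k-n|\leq1$ come from the divergence of a
single scalar integral.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:pinv}}\label{sec:pf:lem}
Transposition changes neither the rank nor $\|\Gm^+\|_F$, so let $\Gm$ be
$m\times r$. Fix a column $\bm{g}_j$, and let $\bm{u}$ be its component
orthogonal to the other columns. These span a proper subspace of $\R^m$ and are
independent of $\bm{g}_j$, so $\bm{u}\neq\bm{0}$ almost surely. As this holds
for each $j$, the rank is $r$. Given the other columns, $\bm{u}$ is therefore
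standard Gaussian in a subspace of dimension $d=m-r+1$.

Let $\bm{b}\T$ be row $j$ of $\Gm^+=(\Gm\T\Gm)^{-1}\Gm\T$. The vector $\bm{b}$
lies in the column space of $\Gm$. Since $\Gm^+\Gm=\I_r$, it is orthogonal to
the other columns and $\bm{b}\T\bm{g}_j=1$. Hence
$\bm{b}=\bm{u}/\|\bm{u}\|^2$, and by Tonelli's theorem
\begin{equation}
\begin{aligned}
  \E\|\bm{b}\|^2=\E\|\bm{u}\|^{-2}
  &=\int_0^\infty\E\,e^{-s\|\bm{u}\|^2}\,\mathrm{d}s\\
  &=\int_0^\infty(1+2s)^{-d/2}\,\mathrm{d}s .
\end{aligned}
\end{equation}
The integral is $1/(d-2)$ for $d\geq3$ and $+\infty$ for $d\leq2$. Summing over
the $r$ rows gives \eqref{eq:pinv}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf:thm}
We use the following identity twice. Let $\z$ have finite second moments, with
$\E[z_jz_l]=0$ for $j\neq l$, and let $\M$ be a random matrix with columns
$\bm{m}_j$, independent of $\z$. Then
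\begin{equation}\label{eq:pyth}
  \E\|\M\z\|^2=\sum_j\E[z_j^2]\;\E\|\bm{m}_j\|^2 .
\end{equation}
To see this, expand the square and average over $\z$ with $\M$ fixed. The terms
that remain are nonnegative, so they can be averaged over $\M$ with no
integrability assumption.

Let $\Um=\operatorname{diag}(\Um_1,\dots,\Um_K)$, where each $\Um_k$ is a
$p_k\times p_k$ signed permutation matrix. The matrix $\A\Um$ has the same law
as $\A$. Since $(\A_i\Um_i)^+=\Um_i\T\A_i^+$, \eqref{eq:B} gives
$\B(\A\Um)=\Um\T\B(\A)\Um$. Therefore
\begin{equation}
  \E\|\B\x\|^2=\E\|\B\Um\x\|^2 .
\end{equation}
This remains true if $\Um$ is drawn uniformly from the finitely many such
matrices, independently of $\A$. Put $\z=\Um\x$. The random signs give
$\E[z_jz_l]=0$ for $j\neq l$, and the random permutations give
$\E[z_j^2]=\|\x_k\|^2/p_k$ for each index $j$ at node $k$. By \eqref{eq:pyth},
\begin{equation}\label{eq:blocks}
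  \E\|\x-\xh^1\|^2
  =\sum_{k=1}^K\frac{\|\x_k\|^2}{p_k}\sum_{i=1}^K\E\|\B_{ik}\|_F^2 .
\end{equation}

Almost surely, $\A_k^+\A_k$ is an orthogonal projection of rank $r_{\min,k}$.
The symmetric matrix $\B_{kk}$ then has $r_{\min,k}$ eigenvalues equal to
$1-1/K$, and the rest equal to $1$, so
\begin{equation}\label{eq:diag}
  \|\B_{kk}\|_F^2=p_k+\frac{1-2K}{K^2}\,r_{\min,k}.
\end{equation}
For $i\neq k$, apply \eqref{eq:pyth} with $\M=\A_i^+$ and with each of the
$p_k$ columns of $\A_k$ as $\z$. By Lemma~\ref{lem:pinv},
\begin{equation}\label{eq:off}
  \E\|\B_{ik}\|_F^2=\frac{p_k}{K^2}\,\E\|\A_i^+\|_F^2
  =\frac{p_k}{K^2}\,\gamma_i .
\end{equation}
By \eqref{eq:diag} and \eqref{eq:off}, the inner sum in \eqref{eq:blocks}
equals $p_k\alpha_k$, which proves \eqref{eq:main}. \hfill$\square$

\end{document}
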